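# LISTSYNC: THE SHARP THRESHOLD FOR MULTI-HYPOTHESIS POSE SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose synchronization pipelines handle symmetric shapes by keeping several relative rotations per edge and a short list of poses per object. We determine when short lists can be guaranteed to contain the correct poses. Suppose each of $m$ edges carries $K$ candidates, a fraction $p$ of the edges has a candidate within $\delta$ of the truth, and all other candidates are adversarial. Let $\lambda$ bound the second eigenvalue of the normalized adjacency matrix. The threshold is $p=\sqrt{K\lambda}$. Above it, our algorithm ListSync computes constant-size lists in time $\widetilde O(m\log(1/\delta))$. Up to a global rotation and error $O(\delta)$, they contain 99% of the poses of every solution whose correct edges are well connected. Below it, lists may need $\Omega(\delta^{-3})$ entries, as many as an exhaustive grid on SO(3). On every input, we can also select one pose per object in nearly linear time. The fraction of edges these poses satisfy at tolerance $O(\delta)$ is at least the optimum at tolerance $\delta$ minus $\sqrt{K\lambda}+\varepsilon$.

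## 1 Introduction

Aligning a shape collection starts from pairwise matching, which is ambiguous: a nearly symmetric shape fits its neighbor in several ways. Recent pipelines therefore allow several relative rotations per edge, propagate them into a list of poses per object, and let a Markov random field (MRF) choose from the lists (Sun & Huang, 2023). CanonAE (Anonymous, 2026) builds on this design, aligns up to 320K shapes, and traces most of its gain in autoencoder accuracy to synchronization. Its Appendix F.2 identifies what the design needs: each list must be short and must include a pose near the truth. Its convergence theorem, however, covers one hypothesis per edge and per object, no outliers, and noise $O(n^{-1/2})$ on $n$ objects.

This leaves a basic question: *when do short, correct lists exist, and can they be found at scale?* Let each edge have a weight $w_{ij}$ and a set $\mathcal R_{ij}$ of at most $K$ rotations, with the weights summing to one. Write $d$ for Frobenius distance. The *consensus* of a pose assignment $s\in\mathrm{SO}(3)^n$ is

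$$\operatorname{cons}_\delta(s)=\sum_{(i,j)\in E}w_{ij}\,\mathbf 1\big[d(s_j^{-1}s_i,\mathcal R_{ij})\le\delta\big].\tag{1}$$

Exponentially many assignments can have high consensus. If every edge lists the identity and the same half-turn, then $2^n$ assignments satisfy all edges. Any of them could be the truth, so the lists must cover them all.

We show that the answer for solutions of consensus $p$ is governed by one inequality:

$$\boxed{p>\sqrt{K\lambda}.}\tag{2}$$

When it holds, lists of size independent of $n$ and $\delta$ can be computed in nearly linear time, with no initialization (Theorem 1). They lead to a global guarantee for maximizing Eq. (1) (Theorem 2). When it is reversed, exhaustive sampling of SO(3) cannot be improved in the worst case (Theorem 3).

The proofs rest on a matrix inequality. It bounds the MRF objective by a block-diagonal term of size $\sqrt{K\lambda}$ plus a global term, with coefficients that do not depend on the number of labels. The global term lets us shorten arbitrarily long lists to a fixed length. We can therefore double the angular resolution repeatedly without letting the lists grow. The same inequality reduces the final MRF to concave maximization.

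## 2 Related Works

**Robust synchronization.** Wang & Singer (2013) prove exact recovery under random corruption. For adversarial corruption, Lerman & Shi (2022) assume a bound on the fraction of corrupted cycles through each edge. Maunu & Lerman (2023) tolerate a per-node outlier fraction below $1/8$ in SO(3), given a suitable initialization and graph. These results recover a unique solution from one measurement per edge. We allow many solutions and an arbitrarily small constant fraction of correct candidates.

**Multiple hypotheses.** Sun et al. (2019) compute several poses per object, and Birdal et al. (2020) synchronize distributions of rotations. Sun & Huang (2023) and CanonAE combine propagation with MRF selection. We know of no published guarantee for these methods with several adversarial candidates per edge. Our propagation stage is a version of CanonAE's update, truncated in the manner of Spielman & Teng (2013).

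**Constraints on expanders.** Discretizing SO(3) gives a constraint problem with $q\approx\delta^{-3}$ labels. Arora et al. (2008) solve nearly satisfiable unique games on expanders, and Dinur et al. (2019) give a list version. Both correspond to $K=1$ and $p$ near one. The algorithms of Barak et al. (2011) and Jeronimo & Singh (2025) handle general constraints, but need stronger expansion as $q$ grows. Condition (2) does not involve $q$, and our running time is nearly linear in $\log q$.

**Sources of the techniques.** Condition (2) has the form of the Johnson bound for list recovery (see Guruswami & Sudan, 1999). Our spectral inequality combines the tensoring argument of Arora et al. (2008) and Barak et al. (2011) with a comparison of solutions up to a global shift, as in Bafna et al. (2021). Covering all solutions with one convex program follows Karmalkar et al. (2019), Raghavendra & Yau (2020), and Alev et al. (2020). Ravikumar & Lafferty (2006) convexify MRFs by diagonal terms. Our lower bound is inspired by the long-code and short-code graphs (Khot et al., 2007; Barak et al., 2019).

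## 3 The Threshold for Multi-Hypothesis Synchronization

We state the guarantees above the threshold (Secs. 3.2–3.3) and the obstruction below it (Sec. 3.4). Proofs are in App. A–E.

### 3.1 Setting

The graph $(V,E)$ is simple, with $n$ nodes, $m$ edges, positive weights, and no isolated nodes. The set $\mathcal R_{ji}$ consists of the inverses of $\mathcal R_{ij}$. Define

$$\pi_i=\tfrac12\sum_jw_{ij},\qquad N_{ij}=\frac{w_{ij}}{2\sqrt{\pi_i\pi_j}}.$$

Then $\pi$ is a probability measure and $N$ is the normalized adjacency matrix. We assume that **at most $r$ eigenvalues of $N$ exceed $\lambda$**, where $r\ge1$ and $0\le\lambda\le1$. Expanders have $r=1$, and larger $r$ permits clustered collections.

An edge counted in Eq. (1) is a *$\delta$-inlier* of $s$. Parts of a solution that inliers do not connect can rotate independently, so we consider well-connected parts.

**Definition 1 (Core).** Fix $p,\alpha,\eta\in(0,1]$. For $U\subseteq V$, let $\mathcal I$ be the set of $\delta$-inliers of $s$ inside $U$. The pair $(s,U)$ is a *$\delta$-core* if $\pi(U)\ge\alpha$, $w(\mathcal I)\ge p\,\pi(U)$, and

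$$\tfrac12\sum_{(i,j)\in\mathcal I}w_{ij}(f_i-f_j)^2\ge\eta\sum_{i\in U}\pi_if_i^2\quad\text{whenever }\sum_{i\in U}\pi_if_i=0.\tag{3}$$

The basic case is $U=V$. A $\delta$-core is also a $\delta'$-core for every $\delta'\ge\delta$.

For lists $L=(L_i)$ of rotations, define the *coverage*

$$\operatorname{cov}_\rho(L;s,U)=\max_{h\in\mathrm{SO}(3)}\pi\{i\in U:\ d(hs_i,L_i)\le\rho\}.$$

A single assignment counts as lists of size one. Running times count real arithmetic, rounding, and random sampling as unit operations. The notation $\widetilde O$ hides powers of $\log n$ and $\log\log(16/\delta)$.

### 3.2 Short Lists above the Threshold

**Theorem 1 (List recovery).** *Let $\gamma=p-\sqrt{K\lambda}>0$ and $\varepsilon,\delta\in(0,1]$. With probability at least $0.9$, ListSync returns lists of size at most $Q_*$ such that*

$$\operatorname{cov}_{C\delta}(L;s,U)\ge(1-\varepsilon)\pi(U)\quad\text{simultaneously for all $\delta$-cores }(s,U).$$

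*Here*

$$Q_*=\Big(\frac{2Kr}{\gamma\alpha\eta\varepsilon}\Big)^{O(\log(2K)/\eta)},\qquad C=O\Big(\frac1\gamma+\frac1\eta\log\frac{2Kr}{\gamma\alpha\varepsilon}\Big).$$

*The running time is $\operatorname{poly}(Q_*)\,\widetilde O(m\log(2/\delta))$.*

For example, condition (2) holds on any Ramanujan graph of degree at least $4K^2/p^4$, even one without short cycles. Exact inliers are $\delta$-inliers for every $\delta$, so noiseless cores are recovered to any desired precision.

No connectivity assumption is needed for partial recovery. By Lemma D.1, every assignment of consensus at least $\sqrt{K\lambda}+4\varepsilon$ contains a core of mass at least $\varepsilon^2/r$, with $\eta$ depending only on $\varepsilon$ and $r$.

### 3.3 Global Pose Selection

Exact selection is NP-hard, since listing the rotations by $\pm2\pi/3$ about one axis on every edge encodes 3-coloring. The following guarantee assumes neither a planted solution nor connected inliers.

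**Theorem 2 (Global consensus).** *Let $\varepsilon,\delta\in(0,1]$. In time $\widetilde O_{K,r,\varepsilon}(m\log(2/\delta))$, one can compute $\hat s$ such that, with probability at least $0.8$,*

$$\operatorname{cons}_{C'\delta}(\hat s)\ \ge\ \max_s\operatorname{cons}_\delta(s)-\sqrt{K\lambda}-\varepsilon,\qquad C'=O\big(\varepsilon^{-3}\log^3(2Kr/\varepsilon)\big).$$

### 3.4 No Short Lists below the Threshold

**Theorem 3 (Sharpness).** *Let $0<p\le1$, $\lambda<1$, and $p<\sqrt{K\lambda}$. There is $\eta>0$ with the following property. For all $\delta,\rho\in(0,1]$ and all large $n$, there are an instance with equal edge weights and $\lambda_2(N)\le\lambda$, and $\delta$-cores $(s^1,V),\dots,(s^M,V)$, such that all lists of size at most $Q$ satisfy*

$$\frac1M\sum_{u=1}^M\operatorname{cov}_\rho(L;s^u,V)\le c_0\,Q\rho^3.$$

*The constant $c_0$ is absolute.*

Covering even 1% of a randomly chosen solution at accuracy $\rho=O(\delta)$ thus takes $\Omega(\delta^{-3})$ hypotheses per object. A grid that ignores the measurements achieves this order.

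## 4 Scalable Multi-Hypothesis Synchronization

ListSync works from coarse to fine resolution. At each resolution it computes a certificate, prunes the lists, and propagates the surviving hypotheses. Pruning shortens the lists but retains only a constant share of each core. Propagation restores the rest.

### 4.1 Preliminaries

**Random cells.** We use a rotation-invariant form of random binning (Rahimi & Recht, 2007). Fix $\sigma>0$. Let $\omega$ consist of two independent Haar rotations $g_1,g_2$ and a uniformly shifted cubic grid of side $\sigma/3$ in $\mathbb R^9$. The *cell* of a rotation $g$ is the cube containing $g_1gg_2$. Let $\varphi(g)\in L^2(\omega;\ell^2(\mathbb Z^9))$ be the indicator of this cell, and set $k(g,h)=\langle\varphi(g),\varphi(h)\rangle\ge0$.

Cubes have diameter $\sigma$. A union bound over the nine coordinates gives

$$1-9d(g,h)/\sigma\ \le\ k(g,h)\ \le\ \mathbf 1[d(g,h)\le\sigma].\tag{4}$$

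The kernel is invariant under left and right multiplication. Hence

$$k(b^{-1}a,\ b'^{-1}a')=k(aa'^{-1},\ bb'^{-1}).\tag{5}$$

**Edge scores.** Orient each edge once. Let $\psi_{ij}$ indicate the cells that contain a member of $\mathcal R_{ij}$, and write $\psi_{ij}(g)=\langle\psi_{ij},\varphi(g)\rangle\ge0$. Then

$$\|\psi_{ij}\|^2\le K,\qquad 1-9d(g,\mathcal R_{ij})/\sigma\ \le\ \psi_{ij}(g)\ \le\ \mathbf 1[d(g,\mathcal R_{ij})\le\sigma].\tag{6}$$

**The MRF matrix.** Given lists of size at most $Q$, we index matrices by pairs $(i,a)$ with $a\in L_i$. On each edge, set $A_{ia,jb}=A_{jb,ia}=N_{ij}\psi_{ij}(b^{-1}a)$. All other entries are zero.

A *labeling* $x$ chooses $x_i\in L_i$ on a domain $U_x\subseteq V$. Its vector $e_x$ has entry $\sqrt{\pi_i}$ at each $(i,x_i)$ and is zero elsewhere. Its value is

$$\operatorname{val}(x)=e_x^\top Ae_x=\sum_{(i,j)\in E,\ i,j\in U_x}w_{ij}\psi_{ij}(x_j^{-1}x_i).$$

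For $X\succeq0$, define

$$\Phi_{ij}(X)=\sum_{a,b}X_{ia,jb}\,\varphi(b^{-1}a),\qquad (G_X)_{ia,jb}=\langle\Phi_{ij}(X),\varphi(b^{-1}a)\rangle.$$

Write $\|\Phi(X)\|^2=\sum_{i,j\in V}\|\Phi_{ij}(X)\|^2$, which equals $\langle G_X,X\rangle$.

### 4.2 A Spectral Certificate

Fix $\theta\in(0,1]$ with $\theta\ge\sqrt{K\lambda}$, and put $c=K\sqrt r/(2\theta)$.

**Lemma 1 (Spectral inequality).** *Every $X\succeq0$ satisfies*

$$\langle A,X\rangle\le\theta\sum_i\|\Phi_{ii}(X)\|+c\,\|\Phi(X)\|.$$

Neither coefficient depends on $Q$ or $\sigma$. The dual form of this inequality can be computed quickly.

**Lemma 2 (Certificate).** *Let $\xi,\zeta\in(0,1)$ and $\Gamma=\operatorname{poly}(Q,c,1/\xi,\log(n/\zeta))$. In time $m\Gamma$, with probability at least $1-\zeta$, one can find $\bar X=ZZ^\top$, where $Z$ has at most $\Gamma$ columns, such that $\|\Phi(\bar X)\|\le1$, $\operatorname{tr}\bar X\le6(2+c)/\xi$, and*

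$$\boxed{A\preceq\theta Y+c\,G_{\bar X}+\xi I.}\tag{7}$$

*Here $Y\succeq0$ is block diagonal by nodes, with entries of absolute value at most one. The algorithm also returns symmetric matrices $\hat A$ and $\hat Y$ within operator norm $\xi$ of $A$ and $Y$. They have the same block patterns, and $\hat A$ is entrywise nonnegative.*

### 4.3 Pruning

Given a margin $\Delta\in(0,1]$, compute the certificate with $\xi=\Delta/2$. Set

$$\beta=\frac{\Delta}{2c},\qquad \Psi_{io}=\frac{\Phi_{io}(\bar X)}{\sqrt{\pi_i\pi_o}}.$$

We sample an assignment $y$ as follows.

1. Draw a root $o\sim\pi$, a partition $\omega$, and a uniform integer $1\le\ell\le256/\beta^4$.
2. Call a cell *heavy for $i$* if $\|\Psi_{io}(\omega)\|_2\le4/\beta$ and the coefficient of that cell in $\Psi_{io}(\omega)$ is at least $\beta/4$. Each node has at most $256/\beta^4$ heavy cells.
3. Let $y_i$ be a rotation $b^{-1}a$, with $a\in L_i$ and $b\in L_o$, in the $\ell$-th heavy cell. If there is no such cell, set $y_i=I_3$.

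**Lemma 3 (Pruning).** *Let $\alpha_1=2^{-22}\beta^{12}$. Draw $J=O(\alpha_1^{-2}\log(2/\zeta))$ independent samples. With probability at least $1-\zeta$, every labeling with $\operatorname{val}(x)\ge\theta\pi(U_x)+\Delta$ satisfies $\operatorname{cov}_{36\sigma}(y;x,U_x)\ge\alpha_1$ for some sample $y$.*

The number of samples is independent of the input list size $Q$.

### 4.4 Propagation

Each node starts with a measure $\nu_i$ that gives mass $1/J$ to each sampled pose. Let $P_{ij}=w_{ij}/(2\pi_i)$, and let $\nu R$ denote the image of $\nu$ under $g\mapsto gR$. One round performs the synchronous update

$$\nu_i\leftarrow\frac1{K+1}\Big(\nu_i+\sum_jP_{ij}\sum_{R\in\mathcal R_{ij}}\nu_jR\Big).\tag{8}$$

Atoms in the same cube of a fixed grid in $\mathbb R^9$, with cubes of diameter $\delta$, are then merged onto one of them. Atoms of mass below a cutoff $\tau$ are discarded. The final supports are the new lists.

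**Lemma 4 (Propagation).** *Let $\rho>0$ and $T=\lceil\eta^{-1}\log(4/(\varepsilon\alpha_1))\rceil$. For a suitable $\tau$, every list during $T$ rounds has size*

$$O\big(J(K+1)^T(\rho/\delta+T)^9/\alpha_1\big).$$

*If a $\delta$-core has $\operatorname{cov}_\rho(y;s,U)\ge\alpha_1$ for some sample $y$, then the final lists satisfy $\operatorname{cov}_{\rho+2T\delta}(L;s,U)\ge(1-\varepsilon)\pi(U)$.*

ListSync then subdivides each hypothesis, halves the tolerance, and repeats (App. C). For pose selection, it applies Eq. (7) once more to the final lists (App. D).

## 5 Conclusions and Future Work

Short pose lists can be guaranteed when $p>\sqrt{K\lambda}$, and cannot be guaranteed when $p<\sqrt{K\lambda}$. Above the threshold they can be found in nearly linear time, and they support a global approximation guarantee for consensus.

The results are theoretical, and their constants are large. Neighborhood graphs of low-dimensional data can have large $r$ and small $\eta$, which weakens the bounds. The threshold is sharp over all graphs with a given $\lambda$, but particular graphs may allow smaller $p$. We do not know whether the additive loss in Theorem 2 is optimal for efficient algorithms.

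## References

V. L. Alev, F. G. Jeronimo, D. Quintana, S. Srivastava, and M. Tulsiani. List decoding of direct sum codes. *SODA*, 2020.

Anonymous. CanonAE: Scalable pose synchronization for 3D shape representation learning. Submitted to ICLR 2027, 2026.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.

S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.

M. Bafna, B. Barak, P. Kothari, T. Schramm, and D. Steurer. Playing unique games on certified small-set expanders. *STOC*, 2021.

B. Barak, P. Kothari, and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. *ITCS*, 2019.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

T. Birdal, M. Arbel, U. Şimşekli, and L. Guibas. Synchronizing probability measures on rotations via optimal transport. *CVPR*, 2020.

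I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon, and A. Ta-Shma. List decoding with double samplers. *SODA*, 2019.

V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

F. G. Jeronimo and A. Singh. List decoding expander-based codes via fast approximation of expanding CSPs: I. arXiv:2509.05203, 2025.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *J. ACM*, 2004.

S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. *Found. Comput. Math.*, 2022.

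T. Maunu and G. Lerman. Depth descent synchronization in SO(D). *Int. J. Comput. Vis.*, 2023.

P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

P. Ravikumar and J. Lafferty. Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. *ICML*, 2006.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 1989.

D. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.*, 2013.

Y. Sun and Q. Huang. Pose synchronization under multiple pair-wise relative poses. *CVPR*, 2023.

Y. Sun, J. Zhuo, A. Mohan, and Q. Huang. K-best transformation synchronization. *ICCV*, 2019.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

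L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. *Inf. Inference*, 2013.

## A The Spectral Certificate

### A.1 Proof of Lemma 1

**Step 1: Squared pair norms form a Gram matrix.** Write $X_{ia,jb}=\langle u_{ia},u_{jb}\rangle$ and set

$$v_i=\sum_{a,a'\in L_i}u_{ia}\otimes u_{ia'}\otimes\varphi(aa'^{-1}).$$

By Eq. (5),

$$\|\Phi_{ij}\|^2=\sum_{a,a',b,b'}X_{ia,jb}X_{ia',jb'}\,k(aa'^{-1},bb'^{-1})=\langle v_i,v_j\rangle.$$

Put $t_i=\|\Phi_{ii}\|=\|v_i\|$. Then $\|\Phi_{ij}\|=\|\Phi_{ji}\|\le\sqrt{t_it_j}$. Define $\kappa_{ij}=\|\Phi_{ij}\|^2/\sqrt{t_it_j}$, with value zero when $t_it_j=0$. It follows that

$$\kappa\succeq0,\qquad\operatorname{tr}\kappa=\sum_it_i,\qquad0\le\kappa_{ij}\le\|\Phi_{ij}\|.$$

**Step 2: Apply the spectrum.** We have $N\preceq\lambda I+\Pi$ for an orthogonal projector $\Pi$ of rank at most $r$. Thus every $\kappa\succeq0$ satisfies

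$$\langle N,\kappa\rangle\le\lambda\operatorname{tr}\kappa+\sqrt r\,\|\kappa\|_F.\tag{A.1}$$

The arithmetic–geometric mean inequality gives $\sqrt K\|\Phi_{ij}\|\le\frac\theta2\sqrt{t_it_j}+\frac K{2\theta}\kappa_{ij}$. Using Eq. (6), $N\preceq I$, and Eq. (A.1),

$$\langle A,X\rangle\le\sqrt K\sum_{i,j}N_{ij}\|\Phi_{ij}\|\le\Big(\frac\theta2+\frac{K\lambda}{2\theta}\Big)\sum_it_i+\frac{K\sqrt r}{2\theta}\|\Phi(X)\|.$$

Since $K\lambda\le\theta^2$, the lemma follows. □

### A.2 Proof of Lemma 2

We use two standard results for symmetric $D\times D$ matrices of operator norm at most $b$.

- *Matrix Hoeffding* (Tropp, 2012). The mean of $q$ independent copies differs from its expectation by more than $t$ with probability at most $2D\exp(-qt^2/(32b^2))$.
- *Matrix multiplicative weights* (Arora & Kale, 2016). Take any sequence $\hat C_1,\dots,\hat C_T$ with $T\ge\log D$. Put $M_t=b^{-1}\sqrt{(\log D)/T}\sum_{t'<t}\hat C_{t'}$ and $W_t=e^{M_t}/\operatorname{tr}e^{M_t}$. Then

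$$\lambda_{\max}\Big(\frac1T\sum_t\hat C_t\Big)\le\frac1T\sum_t\langle\hat C_t,W_t\rangle+2b\sqrt{\frac{\log D}T}.\tag{A.2}$$

Here $D\le nQ$. Set $c_1=2+c$ and $\xi_0=\xi/(6c_1)$. Each sample size below includes a logarithmic factor large enough to make the total failure probability at most $\zeta$.

**Step 1: Estimate $A$.** Each $\psi_{ij}(b^{-1}a)$ is a probability over $\omega$. Estimate it to within $\xi_0/Q$ by sampling. Since $\|N\|=1$, the resulting $\hat A$ satisfies $\|\hat A-A\|\le\xi_0$. The same comparison with $N$ gives $\|A\|\le Q$.

**Step 2: Linearize the norms.** Let $X=ZZ^\top$ have trace one. Choose a column of $Z$ with probability equal to its squared norm, and normalize it to a unit vector $z$. Independently draw $\omega$, and give its cells independent random signs. Let $\chi(g)$ be the sign of the cell of $g$, so that $\mathbb E\chi(g)\chi(h)=k(g,h)$. By Eq. (5),

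$$f_{ia}=\sum_{a'\in L_i}z_{ia'}\chi(aa'^{-1})\quad\text{satisfies}\quad\mathbb Eff^\top=G_X,\qquad\|f\|^2\le Q^2.\tag{A.3}$$

In particular, $G_X\succeq0$. Averaging copies of $ff^\top$ gives a low-rank $H\succeq0$ with $\|H-G_X\|\le\xi_0^2$.

Put $\mu=(\langle H,X\rangle+\xi_0^2)^{-1/2}$. Then $\max\{\xi_0,\|\Phi(X)\|\}\le1/\mu\le\|\Phi(X)\|+2\xi_0$. Consequently,

$$\mu\|\Phi(X)\|\le1,\qquad\|\mu H-\mu G_X\|\le\xi_0,\qquad\langle\mu G_X,X\rangle\ge\|\Phi(X)\|-2\xi_0.\tag{A.4}$$

Apply the same construction to each nonzero diagonal block, normalized as $X_{ii}/\operatorname{tr}X_{ii}$. Assemble the resulting matrices $\mu G$ into a block-diagonal $Y_X\succeq0$. Its entries have absolute value at most one, we know it to within operator norm $\xi_0$, and

$$\langle Y_X,X\rangle\ge\sum_i\|\Phi_{ii}(X)\|-2\xi_0.$$

Let $C_X=A-\theta Y_X-c\mu G_X$, and let $\hat C_X$ be its computed approximation. Write $|C_X|$ for the entrywise absolute value. Then

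$$\langle C_X,X\rangle\le2c_1\xi_0,\qquad\|\hat C_X-C_X\|\le c_1\xi_0,\qquad\big\||C_X|\big\|\le c_1Q.\tag{A.5}$$

The first bound is Lemma 1 combined with Eq. (A.4). The last uses $\|G_X\|_F\le Q\|\Phi(X)\|$.

**Step 3: Sketch the exponential.** Take $b=c_1(Q+1)$ and $T=\lceil4(Q+1)^2\log(nQ)/\xi_0^2\rceil$. In round $t$, we compute a factored matrix $X_t\succeq0$ of trace one with

$$|(X_t-W_t)_{uv}|\le\frac{\xi_0}Q\sqrt{(W_t)_{uu}(W_t)_{vv}}\quad\text{for all }u,v,\tag{A.6}$$

and set $\hat C_t=\hat C_{X_t}$.

To obtain $X_t$, note that each row of $e^{M_t/2}$ has norm at least $e^{-\|M_t\|/2}$. A Taylor polynomial of degree $O(\|M_t\|+\log(Q/\xi_0))$ therefore approximates every row to relative error a small multiple of $\xi_0/Q$. Multiply this polynomial by a Gaussian matrix with $O(Q^2\xi_0^{-2}\log(DT/\zeta))$ columns. By the Johnson–Lindenstrauss lemma, this preserves inner products of rows to the same accuracy, relative to the product of their norms. Normalizing the trace gives Eq. (A.6).

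We have $\|M_t\|\le\sqrt{T\log D}$, and $M_t$ is a sum of edge-sparse, block-diagonal, and low-rank matrices. The total cost is therefore $m\Gamma$.

**Step 4: Average.** Equations (A.5) and (A.6) give $\langle\hat C_t,W_t\rangle\le4c_1\xi_0$. The last term of Eq. (A.2) is at most $c_1\xi_0$. Hence

$$\frac1T\sum_tC_{X_t}\preceq6c_1\xi_0I=\xi I.$$

This is Eq. (7) with $Y=\frac1T\sum_tY_{X_t}$ and $\bar X=\frac1T\sum_t\mu_tX_t$. The bounds on $\Phi(\bar X)$ and $\operatorname{tr}\bar X$ follow from Eq. (A.4) and $\mu_t\le1/\xi_0$. □

## B Pruning and Propagation

### B.1 Proof of Lemma 3

Compute the certificate with failure probability $\zeta/2$, and condition on its success.

**Step 1: One sample overlaps any good labeling.** Let $x$ satisfy the hypothesis. Since $e_x^\top Ye_x\le\pi(U_x)$ and $\|e_x\|\le1$, Eq. (7) gives $e_x^\top G_{\bar X}e_x\ge\beta$.

Draw $i,o\sim\pi$ and $\omega$ independently. If $i,o\in U_x$, let $F$ be the coefficient of the cell of $x_o^{-1}x_i$ in $\Psi_{io}(\omega)$. Otherwise let $F=0$. Put $H=\|\Psi_{io}(\omega)\|_2$. Then

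$$\mathbb EF\ge\beta,\qquad|F|\le H,\qquad\mathbb EH^2\le1.$$

Outcomes with $H>4/\beta$ contribute at most $\beta/4$ to $\mathbb EF$. The remaining outcomes with $F<\beta/4$ also contribute at most $\beta/4$. By Cauchy–Schwarz,

$$\Pr[F\ge\beta/4,\ H\le4/\beta]\ge\beta^2/4.$$

On this event the cell of $x_o^{-1}x_i$ is heavy. It is selected with probability at least $\beta^4/256$, in which case $d(y_i,x_o^{-1}x_i)\le\sigma$. Taking $h=x_o^{-1}$ gives

$$\mathbb E\operatorname{cov}_\sigma(y;x,U_x)\ge2^{-10}\beta^6.\tag{B.1}$$

**Step 2: Few samples serve all labelings.** Let $k'$ and $\varphi'$ be the kernel and features at scale $36\sigma$. Define

$$\Theta(x)=\big(\sqrt{\pi_i\pi_j}\,\varphi'(x_j^{-1}x_i)\big)_{i,j\in U_x},$$

extended by zero, and define $\Theta(y)$ in the same way on $V$. These vectors have norm at most one. By Eq. (5),

$$\langle\Theta(y),\Theta(x)\rangle=\sum_{i,j\in U_x}\pi_i\pi_j\,k'(y_ix_i^{-1},y_jx_j^{-1}).$$

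The kernel $k'$ is at least $1/2$ up to distance $2\sigma$ and vanishes beyond $36\sigma$. Therefore

$$\tfrac12\operatorname{cov}_\sigma(y;x,U_x)^2\le\langle\Theta(y),\Theta(x)\rangle\le\operatorname{cov}_{36\sigma}(y;x,U_x).\tag{B.2}$$

For the upper bound, fix $j$ and use $h=y_jx_j^{-1}$. Equation (B.1) and Jensen's inequality now give $\langle\mathbb E\Theta(y),\Theta(x)\rangle\ge2\alpha_1$.

The mean of $\Theta(y)$ over a batch of $\lceil2/\alpha_1^2\rceil$ samples has mean squared error at most $\alpha_1^2/2$. It is thus within $\alpha_1$ of $\mathbb E\Theta(y)$ with probability at least $1/2$. This event does not depend on $x$. On it, Eq. (B.2) proves the claim for every $x$. Taking $\lceil\log_2(2/\zeta)\rceil$ batches completes the proof. □

### B.2 Proof of Lemma 4

Let $B=O((\rho/\delta+T)^9)$ bound the number of grid cubes meeting a ball of radius $\rho+2T\delta$. Set

$$\tau=\frac{\alpha_1}{5BJ(K+1)^T}.$$

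Each $\nu_i$ always has mass at most one, so each list has at most $1/\tau$ entries.

Fix a core as in the statement. Choose $h$ and $S\subseteq U$ with $\pi(S)\ge\alpha_1$ and $d(hs_i,y_i)\le\rho$ on $S$. For $i\in U$, let $q_i^t$ be the mass of $\nu_i$ within distance $\rho+2t\delta$ of $hs_i$ after $t$ rounds. Then $q^0\ge\mathbf 1_S/J$.

Define the lazy inlier walk on $U$ by

$$(Wf)_i=f_i-\tfrac12\sum_{j:(i,j)\in\mathcal I}P_{ij}(f_i-f_j).$$

It is stochastic and self-adjoint in $L^2(\pi)$. By Eq. (3), its spectrum on mean-zero functions lies in $[0,1-\eta/2]$.

A correct vote along an inlier adds at most $\delta$ to the error, and merging adds at most another $\delta$. Discarding removes at most $B\tau$ from the ball. Thus, entrywise,

$$q^{t+1}\ge\frac{Wq^t}{K+1}-B\tau,\qquad\text{and so}\qquad q^T\ge\frac{W^T\mathbf 1_S}{J(K+1)^T}-2B\tau.$$

Let $a=\pi(S)/\pi(U)\ge\alpha_1$. Then $\|W^T\mathbf 1_S-a\|_\pi^2\le e^{-\eta T}a\,\pi(U)$. By Chebyshev's inequality, $W^T\mathbf 1_S\ge a/2$ outside a set of mass at most $4e^{-\eta T}\pi(U)/a\le\varepsilon\pi(U)$. At every other node of $U$, the choice of $\tau$ gives $q_i^T>0$. □

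## C Proof of Theorem 1

Decrease $\varepsilon$ if necessary so that $\varepsilon\le\gamma/16$. Set $\theta=p-\gamma/2$ and $\Delta=\gamma\alpha/4$. Then $\theta\ge\sqrt{K\lambda}$ and $c\le K\sqrt r/\gamma$. These choices determine $\alpha_1$ and $T$ in Lemmas 3 and 4. Put $C=7776/\gamma+1+2T$.

Process the tolerances $\delta'=2^H\delta,2^{H-1}\delta,\dots,\delta$, where $H$ is the least integer with $2^H\delta\ge3$. We maintain the following invariant on entering each level:

$$\operatorname{cov}_{\delta'}(L;s,U)\ge(1-\varepsilon)\pi(U)\quad\text{for every $\delta$-core.}\tag{C.1}$$

It holds initially with $L_i=\{I_3\}$, since SO(3) has diameter $2\sqrt2$. We add $I_3$ to any list that becomes empty.

**Step 1: Every core gives a good labeling.** Set $\sigma=216\delta'/\gamma$. By Eq. (C.1), each core has a labeling $x$ within $\delta'$ of some $hs$, on a domain $U_x\subseteq U$ that misses mass at most $\varepsilon\pi(U)$. The missing nodes touch edges of weight at most $2\varepsilon\pi(U)$. On each remaining inlier, $d(x_j^{-1}x_i,\mathcal R_{ij})\le3\delta'$. Equation (6) gives

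$$\operatorname{val}(x)\ge(1-\gamma/8)(p-\gamma/8)\pi(U)\ge(p-\gamma/4)\pi(U)\ge\theta\pi(U_x)+\Delta.$$

**Step 2: Prune and propagate.** By Lemma 3, each core has coverage at least $\alpha_1$ by some sample, at radius $36\sigma+\delta'$. Apply Lemma 4 with tolerance $\delta'$. The new lists have coverage at least $(1-\varepsilon)\pi(U)$ at radius $C\delta'$. Their size is $O(Q_*\log(2/\zeta))$, whatever the size of the incoming lists.

**Step 3: Subdivide.** If $\delta'=\delta$, return these lists. Otherwise replace each pose by a $(\delta'/2)$-net of the ball of radius $C\delta'$ around it. A cubic grid in exponential coordinates gives such a net with $O(C^3)$ points. This restores Eq. (C.1) at the next level.

Use $\zeta=1/20$ at the last level and $\zeta=1/(20H)$ at the others. The total failure probability is at most $0.1$. Intermediate lists have size $O(C^3Q_*\log(2H))$, and there are $O(\log(2/\delta))$ levels. Each level costs $m\operatorname{poly}(Q_*,\log n,\log(2H))$, which gives the stated running time. □

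## D Proof of Theorem 2

Write $\theta_0=\sqrt{K\lambda}$ and $\theta=\theta_0+\varepsilon$. We may assume $\theta<1$, since the theorem is otherwise trivial.

### D.1 Decomposition into Cores

We use recursive sparse cuts, as in Kannan et al. (2004). Set

$$p=\theta,\qquad\alpha=\frac{\varepsilon^2}r,\qquad\phi=\frac\varepsilon{1+\log_2(1/\alpha)},\qquad\eta=\frac{\phi^2}8.$$

**Lemma D.1.** *Every assignment $s$ has disjoint $\delta$-cores $(s,U_l)$, with inlier sets $\mathcal I_l$, such that*

$$\sum_l\big[w(\mathcal I_l)-\theta_0\pi(U_l)\big]\ge\operatorname{cons}_\delta(s)-\theta_0-3\varepsilon.$$

*Proof.* Start with the single part $V$. Split a part $U$ of mass at least $\alpha$ whenever it has a subset $S$ with $\pi(S)\le\pi(U)/2$ whose inlier weight to $U\setminus S$ is less than $\phi\pi(S)$. Each node lies on the smaller side at most $1+\log_2(1/\alpha)$ times. The total inlier weight cut is therefore at most $\varepsilon$.

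In a final part of mass at least $\alpha$, consider the walk that follows inliers with probabilities $P_{ij}$ and otherwise stays put. Its conductance is at least $\phi/2$. Cheeger's inequality states that the spectral gap of a reversible chain is at least half its squared conductance (Sinclair & Jerrum, 1989). This gives Eq. (3). So each such part either is a core or has inlier weight below $\theta\pi(U)$.

Let $V_0$ be the union of the parts of mass below $\alpha$. Apply Eq. (A.1) with $\kappa_{ij}=\sqrt{\pi_i\pi_j}$ when $i$ and $j$ share such a part, and $\kappa_{ij}=0$ otherwise. The edge weight inside these parts is at most

$$\lambda\pi(V_0)+\sqrt{r\alpha}\le\theta\pi(V_0)+\varepsilon.$$

Adding all contributions gives

$$\operatorname{cons}_\delta(s)\le2\varepsilon+\sum_lw(\mathcal I_l)+\theta\Big(1-\sum_l\pi(U_l)\Big),$$

which implies the claim. □

### D.2 Selection

In this subsection, $O(1)$ may depend on $K$, $r$, and $\varepsilon$.

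**Step 1: The lists contain a good labeling.** Run Theorem 1 with the parameters above, and set $\sigma=9(2C+1)\delta/\varepsilon$. Decompose a maximizer of $\operatorname{cons}_\delta$ by Lemma D.1, and call its value $\mathrm{OPT}$. Label the covered nodes of each core using that core's own global rotation. Uncovered nodes lose edge weight at most $2\varepsilon$. Each remaining inlier within a core scores at least $1-\varepsilon$. The resulting labeling $x$ satisfies

$$\operatorname{val}(x)-\theta\pi(U_x)\ge\mathrm{OPT}-\theta_0-7\varepsilon.\tag{D.1}$$

**Step 2: Make the objective concave.** Apply Lemma 2 with $\xi=\varepsilon$ and $\zeta=0.05$. Use Eq. (A.3), rescaled by $\operatorname{tr}\bar X$, to estimate $G_{\bar X}$. The mean of $q$ samples has expected squared Frobenius error at most $(Q^2\operatorname{tr}\bar X)^2/q$. With probability at least $0.95$, we thus obtain a matrix $B$ with $O(1)$ rows, norm $O(1)$, and $\|B^\top B-G_{\bar X}\|\le\varepsilon/c$.

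Put $S=\hat A-\theta\hat Y-4\varepsilon I$. Then $S\preceq A-\theta Y-2\varepsilon I$. Together with $Y\succeq0$ and Eq. (7), this gives $S\preceq A$ and $S\preceq cB^\top B$. For every vector $v$, the function

$$F_v(z)=z^\top Sz-c\|Bz-v\|^2$$

is therefore concave and at most $z^\top Az$.

Enumerate $v$ over a $\sqrt{\varepsilon/c}$-net of a ball of radius $O(1)$ containing every $Be_x$. This net has $O(1)$ points. For a point nearest to $Be_x$,

$$F_v(e_x)\ge\operatorname{val}(x)-\theta\pi(U_x)-7\varepsilon.$$

**Step 3: Optimize and round.** Maximize each $F_v$ over the convex hull of the labeling vectors. This set is a product of scaled simplices inside the unit ball. After $t$ iterations, Frank–Wolfe has error $O(\|\nabla^2F_v\|/t)$ (Jaggi, 2013). Accuracy $\varepsilon$ thus takes $O(1)$ iterations of cost $O(m)$ each. By Eq. (D.1), the result $z$ with the largest computed objective has

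$$z^\top Az\ge\mathrm{OPT}-\theta_0-15\varepsilon.$$

The form $z^\top\hat Az$ is affine in each node's block and has nonnegative coefficients. We can therefore fix one label at each node in turn without decreasing it. This gives a full assignment $\hat s$. By Eq. (6),

$$\operatorname{cons}_\sigma(\hat s)\ge\operatorname{val}(\hat s)\ge z^\top Az-2\varepsilon\ge\mathrm{OPT}-\theta_0-17\varepsilon.$$

Replace $\varepsilon$ by $\varepsilon/17$. Substituting the value of $C$ into $\sigma/\delta$ gives the stated $C'$. □

## E Proof of Theorem 3

Choose $p'\in(p,1)$ with $p'^2/K<\lambda$ if $p<1$, and take $p'=1$ if $p=1$. In both cases $p'^2/K<\lambda$ and $p'<K$. Set $\eta=p'(1-p'/K)/2$. Each node will store its pose in each of $M$ solutions. We fix $M$, depending only on $\rho$, in Step 4.

**Step 1: A random step on $\mathrm{SO}(3)^M$.** Color the coordinates $u\in\{1,\dots,M\}$ independently. Each color $1,\dots,K$ has probability $p'/K$, and a coordinate is *blank* with probability $1-p'$. Draw independent Haar rotations $R_1,\dots,R_K$. Set $z^u=R_l$ if $u$ has color $l$, and let $z^u$ be a fresh Haar rotation if $u$ is blank.

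The step takes a Haar point $x$ to $y=xz$, multiplied coordinatewise. Given the coloring, $z$ is Haar on a closed subgroup. Averaging over $z$ is then the orthogonal projector onto the functions that are right-invariant under that subgroup. The step operator $\mathcal T$ is the mean of these projectors.

**Step 2: Its spectrum.** Decompose $L^2(\mathrm{SO}(3)^M)=\bigoplus_S\mathcal V_S$. Functions in $\mathcal V_S$ depend only on the coordinates in $S$ and have mean zero in each of them. Right translations preserve every $\mathcal V_S$. On $\mathcal V_S$, a projector vanishes if $|S|=1$ or if any coordinate of $S$ is blank.

Let $|S|\ge2$ and $u\in S$. Fix the coloring away from $u$, and let $\Pi_l$ be the projector obtained by giving $u$ color $l$. We claim that $\Pi_l\Pi_{l'}=0$ on $\mathcal V_S$ for $l\ne l'$.

Let $D_l$ be the set of other coordinates of color $l$. A function in the range of $\Pi_{l'}$ is invariant under a common right rotation of $D_l$. Averaging it over a common rotation of $D_l\cup\{u\}$ is therefore the same as averaging over coordinate $u$, which gives zero. Since $\Pi_l$ includes this averaging, the claim follows.

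Hence $\sum_l\Pi_l\preceq I$ on $\mathcal V_S$, and averaging over the color of $u$ gives norm at most $p'/K$. A second coordinate of $S$ must also be nonblank, which has probability $p'$. So, on mean-zero functions,

$$\mathcal T\preceq\frac{p'^2}K\,I.\tag{E.1}$$

Let $\mathcal T_{u_0}$ be the step operator conditioned on $u_0$ being nonblank. The same argument with $u\in S\setminus\{u_0\}$ gives

$$\mathcal T_{u_0}\preceq\frac{p'}K\,I\tag{E.2}$$

on mean-zero functions.

**Step 3: A finite instance.** Partition SO(3) into finitely many sets of positive measure and diameter at most $\delta/2$. Their products partition $\mathrm{SO}(3)^M$ into *blocks*. For blocks $\mathcal A,\mathcal B$, define the symmetric kernel

$$\mathcal W(\mathcal A,\mathcal B)=\frac{\Pr[x\in\mathcal A,\ y\in\mathcal B]}{\Pr[x\in\mathcal A]\,\Pr[y\in\mathcal B]}.$$

Draw independent Haar points $x_1,\dots,x_n$, lying in blocks $\mathcal A_1,\dots,\mathcal A_n$. Join each pair $i<j$ independently with probability $\mathcal W(\mathcal A_i,\mathcal A_j)/\max\mathcal W$. On each edge, sample the step conditioned on $x\in\mathcal A_j$ and $y\in\mathcal A_i$, and use its rotations $R_1,\dots,R_K$ as $\mathcal R_{ij}$.

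Set $s_i^u=x_i^u$. By the diameter bound, an edge on which $u$ is nonblank is a $\delta$-inlier of $s^u$.

The graph and these $M$ subgraphs are dense stochastic block models with a fixed number of blocks. With probability tending to one, their adjacency matrices are within $o(n)$ of their conditional means in operator norm. All degrees and block sizes are also within $o(n)$ of their expectations. Both marginals of the step are Haar, even given the coloring, so each of these graphs is asymptotically regular.

After normalization by the degree of the full graph, the limiting operators are the compressions of $\mathcal T$ and $p'\mathcal T_u$ to block-constant functions. Equation (E.1) gives $\lambda_2(N)\le p'^2/K+o(1)\le\lambda$. Each subgraph has weight $p'-o(1)\ge p$ if $p<1$, and contains every edge if $p=1$. By Eq. (E.2), it satisfies Eq. (3) with constant $p'(1-p'/K)-o(1)\ge\eta$. Thus every $(s^u,V)$ is a $\delta$-core.

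**Step 4: Short lists fail.** Let $\mathcal N$ be a finite $\rho$-net of SO(3), and let $v=O(\rho^3)$ be the Haar measure of a ball of radius $3\rho$. For $h\in\mathcal N^M$, put

$$F_h(x)=\max_{g\in\mathcal N}\frac1M\,\#\{u:\ d(h_ux^u,g)\le3\rho\}.$$

Each fraction has mean $v$ and variance at most $1/M$. Hence $\mathbb EF_h\le v+\sqrt{|\mathcal N|/M}$, and we choose $M$ so that this is at most $2v$. For large $n$, with probability tending to one, $\pi_i\le2/n$ for all $i$ and $\frac1n\sum_iF_h(x_i)\le3v$ for all $h\in\mathcal N^M$. Fix an instance with these properties and those of Step 3.

Now take any lists of size at most $Q$ and any global rotations, one for each solution. Round the rotations to $h\in\mathcal N^M$, and round each list entry to $\mathcal N$. This increases distances by at most $2\rho$. One entry at node $i$ therefore covers at most a fraction $F_h(x_i)$ of the solutions. Consequently,

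$$\frac1M\sum_u\operatorname{cov}_\rho(L;s^u,V)\le Q\sum_i\pi_iF_h(x_i)\le6Qv=O(Q\rho^3).\qquad\square$$
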